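\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Gram}{\operatorname{Gram}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Second-Order Cram\'er--Rao Bounds for Multiparameter Estimation of Regular Quantum Channel Families}
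\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a quantum channel has finite right logarithmic derivative (RLD) Fisher information, the error in estimating its parameters from $n$ uses is at least a constant times $1/n$. We study the next term, for local estimation in finite dimensions. A strategy is judged by the Holevo bound of its final state, which equals the least variance when there is one parameter of interest. We write the optimum as $C/n+\varepsilon_n/n^2$, where $C$ is the value of a single-letter semi-definite program and is at least the RLD constant of Katariya and Wilde. Suppose that this program is regular, meaning that it has a full-rank optimal input and satisfies strict complementarity and a nondegeneracy condition. We prove that there are then exactly three cases. In the first, $\varepsilon_n$ is bounded already for parallel strategies. In the second, it is $\Theta(\sqrt n)$ for parallel strategies, $\Theta(\log n)$ for sequential strategies, and bounded for superpositions of causal orders. In the third, it is $\Theta(\sqrt n)$ for both parallel and sequential strategies. Estimating a qubit rotation under depolarizing noise belongs to the second case, and estimating a phase under dephasing belongs to the third.
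\end{abstract}

\tableofcontents

\section{Introduction}

Noise usually confines quantum parameter estimation to the shot-noise limit, where the mean-squared error after $n$ uses of a channel is of order $1/n$. Entanglement and adaptive control can still reduce the error, and Cram\'er--Rao bounds quantify by how much. Katariya and Wilde \cite{KW} proved a single-letter bound of this kind for several parameters and all sequential strategies, in terms of the right logarithmic derivative (RLD) Fisher information.

Their constant has since been improved \cite{AD22}. For one parameter the optimal constant is known, and it is the same for parallel strategies, sequential strategies, and superpositions of causal orders \cite{ZJ21,KGAD23}. These three classes are nevertheless inequivalent for small $n$ \cite{LHYY23}. Once the leading constant is optimal, any further improvement of the bound, and any difference between the classes, must lie in the second-order term.

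In this paper we find the order of that term for parallel and sequential strategies. We treat finite-dimensional channel families that have finite RLD Fisher information and are \emph{regular} in the sense of Definition~\ref{def:regular}. For one parameter, regularity holds whenever the asymptotically optimal input marginal is unique and has full rank. Write the optimal Holevo bound after $n$ uses as $C/n+\varepsilon_n/n^2$. Our main result, Theorem~\ref{thm:main}, gives the following orders for $\varepsilon_n$.
\begin{center}
\begin{tabular}{c|c|ccc}
Case & For one parameter & Parallel & Sequential & Superposed orders\\\hline
(A) & $F_1=F_\infty$ & $O(1)$ & $O(1)$ & $O(1)$\\
(B) & $F_1<F_\infty<\widehat I_F$ & $\Theta(\sqrt n)$ & $\Theta(\log n)$ & $O(1)$\\
(C) & $F_1<F_\infty=\widehat I_F$ & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)^{*}$
\end{tabular}
\end{center}
Here $F_1$ is the symmetric logarithmic derivative (SLD) Fisher information of one use, $F_\infty$ is its asymptotic value per use, and $\widehat I_F$ is the RLD Fisher information. The starred lower bound needs one more condition, which is automatic for one parameter. For any number of parameters, the case is read off from the solution of a single-letter semi-definite program.

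Outside case (A), the sequential Cram\'er--Rao bound therefore gains a term of order $n^{-2}\log n$ or $n^{-3/2}$ on top of its optimal leading term. In case (B) with one parameter, adaptivity yields an unbounded additive gain in Fisher information, and superposing causal orders yields a further unbounded gain.

Our approach is to attach to each strategy certain Hermitian operators, which we call its defects. The excess $\varepsilon_n$ is bounded from below by their SLD Fisher information and from above by their RLD Fisher information. The sequential converse comes from a chain rule for the former. The matching strategies feed a running average of weak measurements back into the probes, coherently. Finally, we evaluate the result for dephasing and depolarizing channels.

\section{Parameter Estimation}

Let $\{\mathcal N^{\bm\theta}_{A\to B}\}_{\bm\theta}$, with $\bm\theta\in\mathbb R^D$, be a differentiable family of channels between finite-dimensional systems. We work locally: all quantities are evaluated at one value of $\bm\theta$, strategies may depend on that value, and estimators are locally unbiased there. Let $\Gamma$ be the Choi operator on $SB$, where $S\simeq A$ and $\Tr_B\Gamma=I$, and put $\Gamma_k=\partial_{\theta_k}\Gamma$. \emph{We assume throughout that the $\Gamma_k$ are linearly independent and are supported on $\cK=\operatorname{supp}\Gamma$.} The support condition says that the RLD Fisher information is finite. Inverses are taken on supports.

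For a weight matrix $W\geq0$ of unit trace, the main theorem of \cite{KW} states that every sequential strategy obeys
\begin{equation}\label{eq:KW}
\Tr[W\Cov]\geq\frac1{n\widehat I_F},\qquad
\widehat I_F=\Big\|\sum_{k,l}W_{lk}\Tr_B[\Gamma_k\Gamma^{-1}\Gamma_l]\Big\|_\infty .
\end{equation}
The left side depends only on the real part of $W$. We write $(W+\overline W)/2=\sum_{j=1}^r a_ja_j^T$ with linearly independent vectors $a_j=(a_{jk})_k\in\mathbb R^D$. The $r$ numbers $a_j\cdot\bm\theta$ are the parameters of interest. We are free to mix the $a_j$ by an orthogonal matrix.

An $n$-use experiment is described by operators $T_m\geq0$ on $(SB)^n$, with outcome probabilities $\Tr[T_m\Gamma^{\otimes n}]$. We call $T=\sum_mT_m$ the strategy and use the standard classes \cite{CDP09,LHYY23}.
\begin{itemize}
\item[$\mathsf{par}$:] $T=\rho_{S^n}\otimes I_{B^n}$ for a state $\rho_{S^n}$.
\item[$\mathsf{seq}$:] $T=T^{[n]}$, where $T^{[t]}=\widetilde T^{[t]}\otimes I_{B_t}\geq0$, $\Tr_{S_t}\widetilde T^{[t]}=T^{[t-1]}$, and $T^{[0]}=1$.
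\item[$\mathsf{sup}$:] $T$ is a convex combination of strategies, each sequential in some order of the uses.
\item[$\mathsf{gen}$:] $T\geq0$, and $T$ has trace one against every tensor product of $n$ Choi operators of channels.
\end{itemize}
Each class contains the previous one. The class $\mathsf{seq}$ is the setting of \cite{KW}, and $\mathsf{sup}$ is realized by coherent control of the order of the uses \cite{LHYY23}. The experiments with a given $T$ are exactly the measurements of the final state $\omega=T^{1/2}\Gamma^{\otimes n}T^{1/2}$.

The Holevo bound \cite{Holevo} of this state is
\begin{equation}
H(T)=\inf\big\{h(Z):\ Z_{jk}=\Tr[\omega X_kX_j],\ X_j=X_j^\dag,\ \Tr[X_j\partial_{\theta_k}\omega]=a_{jk}\big\},
\end{equation}
where $h(Z)=\min\{\Tr V: V\text{ real symmetric},\ V\geq Z\}$. It satisfies $\Tr[W\Cov]\geq H(T)$. For $r=1$ it is the least variance of a locally unbiased estimator of $a_1\cdot\bm\theta$. For $r>1$ it gives the asymptotic error when the strategy is repeated many times and the final states are measured collectively \cite{YFG13}. We write $H_n^{\mathsf X}$ for the infimum of $H(T)$ over the class $\mathsf X$. The function $h$ is monotone, and
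\begin{equation}\label{eq:hdual}
\Tr[QZ]\leq h(Z)\quad\text{whenever }Q=I+i\Omega\geq0\text{ with }\Omega\text{ real antisymmetric}.
\end{equation}

Much is known about the leading term. For $D=1$, the Kraus-operator bound of \cite{FI08,DKG12} was proved asymptotically exact by Zhou and Jiang \cite{ZJ21}. Indefinite causal orders are treated in \cite{KGAD23,WLP26}. Hayashi \cite{H26} expressed the optimal constant through the Choi operator and determined when it equals the RLD constant. For several parameters, Albarelli and Demkowicz-Dobrza\'nski \cite{AD22} strengthened \eqref{eq:KW}, and Zhou \cite{Z26} gave a purification formula for the Holevo bound.

For fixed $n$ there are recursive bounds \cite{KGAD23} and conic programs whose size grows with $n$ \cite{LHYY23,MBA23,HO26,Li26,T26}. Subleading terms for parallel phase estimation in particular noise models were studied in \cite{KCD14}. An unbounded advantage of indefinite causal order was found in \cite{HLCY26} for a different task, which involves several distinct unknown gates. We are not aware of earlier work that determines the order of the second term for sequential strategies when that term is unbounded.

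\section{Single-letter Bound}

This section derives the leading term, whose optimizer is needed later. We do not claim the leading term as a contribution. For $D=1$ it is the dual form of the formula in \cite{ZJ21,H26}.

\subsection{Strategies as States}

For an operator $N$, let $\Re N=(N+N^\dag)/2$ and $\Im N=(N-N^\dag)/2i$. For an operator $\rho$ on $S$, let $[\rho]=\Gamma^{1/2}(\rho\otimes I)\Gamma^{1/2}$, which has the same trace as $\rho$. The Hermitian operators on $\cK$ split into the orthogonal complements
\begin{equation}
\cM=\{[\rho]:\rho=\rho^\dag\},\qquad \cT=\{y=y^\dag:\Tr_B[\Gamma^{1/2}y\Gamma^{1/2}]=0\}.
\end{equation}
Their complex spans are $\cM_{\mathbb C}$ and $\cT_{\mathbb C}$. The operators $\ell_k=\Gamma^{-1/2}\Gamma_k\Gamma^{-1/2}$ lie in $\cT$.

A strategy $T$ defines a state $\varrho=(\Gamma^{1/2})^{\otimes n}T(\Gamma^{1/2})^{\otimes n}$ on the $n$ sites $\cK^{\otimes n}$. We write $\av{X}=\Tr[\varrho X]$. An operator $x$ placed at site $t$ is denoted by $x^{(t)}$, and $\hat x=\sum_tx^{(t)}$. On operators that vanish on $\ker\varrho$ we use the RLD inner product
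\begin{equation}
(N,N')_\varrho=\Tr[N'\varrho^{-1}N^\dag],
\end{equation}
with norm $\|\cdot\|_\varrho$ and Gram matrix $\Gram_\varrho(N)_{jk}=(N_j,N_k)_\varrho$. Note that $(N,X\varrho)_\varrho=\Tr[N^\dag X]$. The function $\|N\|_\varrho^2$ is jointly convex in $(N,\varrho)$ \cite{LR74}. A norm without a subscript is the operator norm.

\begin{lemma}\label{lem:state}
Let $T\in\mathsf{gen}$.
\begin{enumerate}
\item[(i)] $H(T)$ is the infimum of $h(\Gram_\varrho(\Xi))$ over Hermitian $\Xi_1,\dots,\Xi_r$ supported on $\operatorname{supp}\varrho$ with $\Tr[\hat\ell_k\Xi_j]=a_{jk}$.
\item[(ii)] Each one-site marginal $\sigma_t$ of $\varrho$ equals $[\rho_t]$ for a state $\rho_t$. Moreover, $\av{x^{(s)}y^{(t)}}=0$ for $x,y\in\cT_{\mathbb C}$ and $s\neq t$. Hence $\av{\hat x\hat y}=n\Tr[\bar\sigma xy]$, where $\bar\sigma=\frac1n\sum_t\sigma_t$.
\item[(iii)] Let $y\in\cT$. If $T\in\mathsf{seq}$, then $\av{Xy^{(t)}}=0$ for every $X$ acting on the sites before $t$. If $T\in\mathsf{par}$, this holds for every $X$ acting on the sites other than $t$.
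\end{enumerate}
\end{lemma}

\begin{proof}
(i) The polar decomposition $T^{1/2}(\Gamma^{1/2})^{\otimes n}=U\varrho^{1/2}$ gives $\omega=U\varrho U^\dag$ and $\partial_{\theta_k}\omega=U\varrho^{1/2}\hat\ell_k\varrho^{1/2}U^\dag$. Compressing the $X_j$ to the support of $\omega$ therefore preserves the constraints, and it does not increase $Z$. Now set $\Xi_j=\varrho^{1/2}U^\dag X_jU\varrho^{1/2}$.

(ii) Contracting $T$ with $\Gamma$ in all slots but one gives a positive operator that has trace one against every Choi operator of a channel. Such an operator is orthogonal to the kernel of $\Tr_B$, so it equals $\rho_t\otimes I$. Next, for $y\in\cT$ and small real $\lambda$, the operator $\Gamma^{1/2}(I+\lambda y)\Gamma^{1/2}$ is the Choi operator of a channel. Thus $\av{(I+\lambda x)^{(s)}(I+\lambda'y)^{(t)}}=1$ for $x,y\in\cT$, and the coefficient of $\lambda\lambda'$ vanishes.

(iii) For $\mathsf{seq}$, contracting the slots after $t$ with $\Gamma$ leaves $T^{[t]}$, which acts as the identity on $B_t$. For $\mathsf{par}$, $T$ itself acts as the identity on $B_t$. In both cases we conclude from $\Tr_B[\Gamma^{1/2}y\Gamma^{1/2}]=0$.
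\end{proof}

\subsection{The Leading Constant}

Define
\begin{equation}\label{eq:C}
C=\inf\big\{h(\Gram_{[\rho]}(N)):\ \rho>0,\ \Tr\rho=1,\ \Im N_j\in\cM,\ \Tr[\ell_kN_j]=a_{jk}\big\},
\end{equation}
where $N_1,\dots,N_r$ are operators on $\cK$. A Schur complement turns $V\geq\Gram_{[\rho]}(N)$ into a linear matrix inequality, so this is a semi-definite program, as is the Holevo bound of a state \cite{AFD19}.

Let $\sigma=[\rho]$. Subtracting from each $N_j$ its $(\cdot,\cdot)_\sigma$-orthogonal projection onto $\cM_{\mathbb C}$ preserves the constraints and does not increase the Gram matrix. We may therefore always take
\begin{equation}\label{eq:centered}
N_j=g_j\sigma\quad\text{with}\quad g_j\in\cT_{\mathbb C}.
\end{equation}

\begin{proposition}\label{prop:first}
For every $n$, we have $H_n^{\mathsf{gen}}\geq C/n\geq1/(n\widehat I_F)$.
\end{proposition}

\begin{proof}
Let $\Xi$ be as in Lemma~\ref{lem:state}(i). Write the orthogonal projection of $\Xi_j$ onto $\{\hat x\varrho:x\in\cT_{\mathbb C}\}$ as $\hat g_j\varrho/n$. Taking inner products with $\hat y\varrho$ gives $\Tr[yg_j\bar\sigma]=\Tr[\hat y\Xi_j]\in\mathbb R$ for all $y\in\cT$. So $N_j=g_j\bar\sigma$ satisfies the linear constraints in \eqref{eq:C}, and $\Gram_\varrho(\Xi)\geq\Gram_{\bar\sigma}(N)/n$. If the average input state is singular, mix it with a fraction $\lambda$ of the maximally mixed state and keep $N$ fixed. This increases the Gram matrix by a factor of at most $(1-\lambda)^{-1}$. The first inequality follows.

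Since $W\leq W+\overline W$, we can write $W=\sum_{i,j}Q_{ij}a_ia_j^T$ with $Q$ as in \eqref{eq:hdual}. Take a feasible point of the form \eqref{eq:centered} and consider the semi-inner product $\sum_{i,j}Q_{ji}\Tr[\sigma x_i^\dag x'_j]$ on $r$-tuples. The tuples $x_i=\sum_ka_{ik}\ell_k$ and $x'_j=g_j$ have inner product $\Tr W=1$. Their squared norms are at most $\widehat I_F$ and $h(\Gram_\sigma(N))$, respectively. The Cauchy--Schwarz inequality gives $C\widehat I_F\geq1$.
\end{proof}

The subject of this paper is the excess
\begin{equation}
\varepsilon_n^{\mathsf X}=n^2\big(H_n^{\mathsf X}-C/n\big),\qquad
0\leq\varepsilon_n^{\mathsf{gen}}\leq\varepsilon_n^{\mathsf{sup}}\leq\varepsilon_n^{\mathsf{seq}}\leq\varepsilon_n^{\mathsf{par}} .
\end{equation}

\subsection{Regular Families}

Suppose that \eqref{eq:C} is attained at $\sigma_*=[\rho_*]$ and $N_j=g_j\sigma_*$, with $g_j\in\cT_{\mathbb C}$. Let $Z=\Gram_{\sigma_*}(N)$, and let $V$ attain $h(Z)$. By Lemma~\ref{lem:kkt} in the appendix, there is a multiplier $Q=I+i\Omega\geq0$ with $Q(V-Z)=0$ such that the operators $m_j=\sum_kQ_{kj}g_k$ satisfy
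\begin{gather}
\Re m_j=\sum_kS_{jk}\ell_k\quad\text{for real numbers $S_{jk}$ with}\quad\sum_{j,k}S_{jk}a_{jk}=C,\label{eq:K1}\\
\sum_j\Tr\big[[\rho]\,g_j^\dag m_j\big]=C\quad\text{for every state }\rho.\label{eq:K2}
\end{gather}
For a related dual description of the Holevo bound of a state, see \cite{YT26}.

Split $\mathbb R^r$ into $\cU=\ker(I+\Omega^2)$ and $\cV=\cU^\perp$, with projectors $\Pi_\cU$ and $\Pi_\cV$. Then $Q\geq c_0\Pi_\cV$ for some $c_0>0$, and $\Pi_0=\frac12(I-i\Omega)\Pi_\cU$ is the projector onto $\ker Q$. For $v\in\mathbb R^r$ put $g_v=\sum_jv_jg_j$. On Hermitian operators, define the mutually adjoint maps
\begin{equation}
\cL_v(x)=\Im(g_vx),\qquad \cL_v^*(x)=\Im(xg_v).
\end{equation}
The second-order term is governed by the two operators
\begin{equation}
\Lambda_v=\cL_v(\sigma_*)\in\cM,\qquad Y_v=\cL_v^*(I)=\Im g_v\in\cT .
\end{equation}
Since $\Tr\cL_v(x)=\Tr[Y_vx]$, the map $\cL_v$ sends $\cM$ to traceless operators. In particular, $\Tr\Lambda_v=0$.

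\begin{definition}\label{def:regular}
The channel family is \emph{regular} for the weight $W$ if the data above can be chosen so that the following hold.
\begin{enumerate}
\item[(R1)] The infimum in \eqref{eq:C} is attained, so that there is an optimal $\rho_*$ of full rank.
\item[(R2)] $V-Z\geq\mu\Pi_0$ for some $\mu>0$ (strict complementarity).
\item[(R3)] Either $\Lambda_v=0$ for all $v\in\cV$, or the only traceless $\nu\in\cM$ with $\cL_v(\nu)\in\cM$ for all $v\in\cV$ is $\nu=0$ (nondegeneracy).
\end{enumerate}
\end{definition}

If $Q>0$, as is always the case for $r=1$, then $\cV=\mathbb R^r$ and (R2) holds automatically. In the next two sections the family is regular. We use an orthonormal basis of $\mathbb R^r$ whose first $p$ vectors span $\cV$, and a subscript $j$ refers to the $j$th basis vector. Positive constants $c,c',\kappa$ and the constants implied by $O(\cdot)$ do not depend on $n$ or on the strategy.

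\section{Fisher Information of the Defect}

The optimizer of \eqref{eq:C} suggests the choice $\Xi_j=\hat g_j\varrho/n$, but this operator need not be Hermitian. We define the \emph{defects} of a strategy, and their SLD Fisher informations, by
\begin{equation}\label{eq:defect}
R_j=\Im(\hat g_j\varrho),\qquad \Delta_j=\sup_{X=X^\dag}\big(2\Tr[R_jX]-\av{X^2}\big),\qquad\Delta=\sum_{j\leq p}\Delta_j .
\end{equation}
Equivalently, $\Delta_j$ is the least constant with $\Tr[R_jX]^2\leq\Delta_j\av{X^2}$ for all Hermitian $X$. It is finite because $\Tr[R_jX]=\Im\av{X\hat g_j}$. For Hermitian $x_1,\dots,x_n$ we have the Leibniz rule
\begin{equation}\label{eq:leibniz}
\Tr[R_j(x_1\otimes\dots\otimes x_n)]=\sum_t\av{x_1\otimes\dots\otimes\cL_j^*(x_t)\otimes\dots\otimes x_n}.
\end{equation}
A factor $x_t=I$ contributes $Y_j\in\cT$ to this sum. So Lemma~\ref{lem:state}(ii) gives
\begin{equation}\label{eq:linear}
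\Tr[R_j\hat x]=n\Tr[\bar\sigma\cL_j^*(x)]\qquad(x\in\cT).
\end{equation}

\begin{proposition}\label{prop:excess}
Every $T\in\mathsf{gen}$ satisfies $H(T)\geq C/n+c_0\Delta/n^2$.
\end{proposition}

\begin{proof}
Let $\Xi$ be as in Lemma~\ref{lem:state}(i), and let $E_j=\Xi_j-\hat g_j\varrho/n$. Then
\begin{equation}
\Tr[Q\Gram_\varrho(E)]=\Tr[Q\Gram_\varrho(\Xi)]-\frac2n\sum_j\Tr[\Xi_j\Re\hat m_j]+\frac1{n^2}\sum_j\av{\hat g_j^\dag\hat m_j}.
\end{equation}
The first sum equals $C$ by \eqref{eq:K1}. The second equals $nC$ by \eqref{eq:K2} and Lemma~\ref{lem:state}(ii). With \eqref{eq:hdual}, this yields $h(\Gram_\varrho(\Xi))\geq C/n+c_0\sum_{j\leq p}\|E_j\|_\varrho^2$. For Hermitian $X$ we have $\Im(E_j,X\varrho)_\varrho=\Tr[R_jX]/n$ and $\|X\varrho\|_\varrho^2=\av{X^2}$. Hence $\|E_j\|^2_\varrho\geq\Delta_j/n^2$.
\end{proof}

For the rest of this section, suppose that $\Lambda_v\neq0$ for a unit vector $v\in\cV$, and take $v$ as the first basis vector. We draw two consequences from (R3). First, $\Tr[\sigma_*\cL_j^*(x)]=\Tr[\Lambda_jx]=0$ for $x\in\cT$. The injectivity asserted in (R3), applied to $[\rho]-\sigma_*$, therefore gives
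\begin{equation}\label{eq:rigid}
\big\|[\rho]-\sigma_*\big\|\leq\kappa\max_{j\leq p}\ \max_{x\in\cT,\ \|x\|\leq1}\big|\Tr\big[[\rho]\,\cL_j^*(x)\big]\big|
\end{equation}
for all states $\rho$. Second, $\cL_i(\Lambda_1)\notin\cM$ for some $i\leq p$. We can thus fix $y\in\cT$ such that
\begin{equation}\label{eq:yzw}
z=\cL_i^*(y),\qquad w=\cL_1^*(z),\qquad\Tr[\sigma_*w]=\Tr[\cL_i(\Lambda_1)y]=1 .
\end{equation}

\subsection{Chain Rule for Sequential Strategies}

The chain rule of \cite{KW} limits the information gained in one round. The following one shows that every round must also add to the information of the defect.

\begin{proposition}\label{prop:chain}
Every $T\in\mathsf{seq}$ satisfies
\begin{equation}\label{eq:chain}
\Delta\geq\sum_{t=1}^n\frac{c}{1+\Delta+t\|Y_1\|^2}.
\end{equation}
For large $n$ it follows that $\Delta\geq c'\log n$, and that $\Delta\geq c'\sqrt n$ if $Y_1=0$.
\end{proposition}

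\begin{proof}
Let $\Delta_{j,t}$ be the supremum in \eqref{eq:defect} over $X$ acting on the first $t$ sites. It is attained at some $X_{j,t}$, which satisfies $\av{X_{j,t}^2}=\Delta_{j,t}$. Also $\Delta_{j,0}=0$. The increments $\delta_t=\sum_{j\leq p}(\Delta_{j,t}-\Delta_{j,t-1})$ consist of nonnegative terms and sum to $\Delta$.

Let $O$ be Hermitian on the first $t$ sites. Inserting $X_{j,t-1}+\lambda O$ into the definition of $\Delta_{j,t}$ and optimizing over real $\lambda$ gives
\begin{equation}\label{eq:step}
\big(\Tr[R_jO]-\Re\av{X_{j,t-1}O}\big)^2\leq\delta_t\av{O^2}\qquad(j\leq p).
\end{equation}
We make two choices of $O$. In both, the sites after $t$ do not contribute to \eqref{eq:leibniz}, by Lemma~\ref{lem:state}(iii).

First let $O=Px^{(t)}$, with $x\in\cT$ and $P$ Hermitian on the sites before $t$. Every term on the left of \eqref{eq:step} that keeps $x$ at site $t$ vanishes, again by Lemma~\ref{lem:state}(iii). Thus
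\begin{equation}\label{eq:first-test}
\av{P\,\cL_j^*(x)^{(t)}}^2\leq\delta_t\|x\|^2\av{P^2}.
\end{equation}
With $P=I$, this and \eqref{eq:rigid} give $\|\sigma_t-\sigma_*\|\leq\kappa\sqrt{\delta_t}$. Hence $|\av{w^{(t)}}-1|=O(\sqrt{\delta_t})$.

Next let $O=z^{(t)}$ and $j=1$, and put $P=\sum_{s<t}Y_1^{(s)}-X_{1,t-1}$. Then \eqref{eq:step} gives
\begin{equation}
\big|\av{w^{(t)}}+\av{Pz^{(t)}}\big|\leq\|z\|\sqrt{\delta_t}.
\end{equation}
By \eqref{eq:first-test} with $x=y$ and $j=i$, we have $\av{Pz^{(t)}}^2\leq\delta_t\|y\|^2\av{P^2}$. By Lemma~\ref{lem:state}(ii), $\av{P^2}\leq2t\|Y_1\|^2+2\Delta$. Combining these estimates gives $1=O\big(\delta_t(1+\Delta+t\|Y_1\|^2)\big)$. Summing over $t$ proves \eqref{eq:chain}.

If $Y_1=0$, then \eqref{eq:chain} reads $\Delta(1+\Delta)\geq cn$. In general, either $\Delta\geq\sqrt n$, or each term with $t\geq\sqrt n$ is at least a constant times $1/t$.
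\end{proof}

\subsection{Parallel and General Strategies}

\begin{proposition}\label{prop:sqrt}
For large $n$, we have $\Delta\geq c\sqrt n$ in each of the following situations:
\begin{enumerate}
\item[(i)] $T\in\mathsf{par}$;
\item[(ii)] $T\in\mathsf{gen}$, $Y_1=0$, and $\cL_1(\Lambda_1)\notin\cM$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\Delta\leq\sqrt n$. Since $\av{\hat x^2}\leq n\|x\|^2$ for $x\in\cT$, equations \eqref{eq:linear} and \eqref{eq:rigid} give $\|\bar\sigma-\sigma_*\|\leq\kappa\sqrt{\Delta/n}$. Hence $\av{\hat w}\geq n/2$ for large $n$.

(i) By \eqref{eq:leibniz} and Lemma~\ref{lem:state}(iii), $\Tr[R_1\hat z]=\av{\hat w}$. Therefore
\begin{equation}\label{eq:fluct}
\av{\hat z^2}\geq\frac{n^2}{4\Delta}\geq\frac{n^{3/2}}4 .
\end{equation}
Let $X=\sum_sX_s$, where $X_s=y^{(s)}\sum_{t\neq s}z^{(t)}$. The same two facts give
\begin{equation}
\Tr[R_iX]=\sum_{s\neq t}\av{z^{(s)}z^{(t)}}\geq\av{\hat z^2}-n\|z\|^2\geq\tfrac12\av{\hat z^2}.
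\end{equation}
We have $\av{X_s^2}\leq2\|y\|^2(\av{\hat z^2}+\|z\|^2)$. For $s\neq s'$, a term $\av{y^{(s)}z^{(t)}y^{(s')}z^{(t')}}$ of $\av{X_sX_{s'}}$ vanishes if either $y$ is alone at its site. Only the term with $t=s'$ and $t'=s$ can survive. Thus $\av{X^2}=O(n\av{\hat z^2}+n^2)=O(n\av{\hat z^2})$, and so $\Delta\geq c'\av{\hat z^2}/n$. Together with \eqref{eq:fluct}, this gives $\Delta^2\geq c'n/4$.

(ii) Here $g_1$ is Hermitian, and we can take $i=1$ in \eqref{eq:yzw}. Let $y(\zeta)=e^{i\zeta g_1/2}ye^{-i\zeta g_1/2}$, so that $y'(0)=z$ and $y''(0)=w$. Set
\begin{equation}
\alpha=\frac1{2\|w\|^2},\qquad\lambda=\frac{\alpha}{32\|y\|\sqrt n},\qquad U_\zeta=\big(e^{i\lambda y(\zeta)}\big)^{\otimes n}.
\end{equation}
For a unitary $U$, let $d(U)=\|(U-I)\varrho^{1/2}\|_2$. This function is subadditive under products, and $d(U^\dag)=d(U)$. We have $d(U_0)\leq\lambda\av{\hat y^2}^{1/2}\leq\alpha/32$. Also $d(U_\zeta)^2=\av{O_\zeta}$, where $O_\zeta=2I-U_\zeta-U_\zeta^\dag$. Its derivative in $\zeta$ is $\Tr[R_1O_\zeta]$, which has modulus at most $4\sqrt\Delta$. Consequently, for $\zeta>0$,
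\begin{equation}\label{eq:d-upper}
d(U_\zeta U_{-\zeta}U_0^{-2})\leq\alpha/8+4\big(\zeta\sqrt\Delta\big)^{1/2}.
\end{equation}

On one site, Taylor expansion gives
\begin{equation}
e^{i\lambda y(\zeta)}e^{i\lambda y(-\zeta)}e^{-2i\lambda y}=e^{i\lambda\zeta^2w}+O(\lambda\zeta^4+\lambda^2\zeta).
\end{equation}
Indeed, the term linear in $\lambda$ on the left is $i\lambda(\zeta^2w+O(\zeta^4))$, and the remainder of order $\lambda^2$ vanishes at $\zeta=0$. Choose $\zeta$ so that $\lambda\zeta^2=\alpha/n$, which makes $\zeta=\Theta(n^{-1/4})$. Then $n(\lambda\zeta^4+\lambda^2\zeta)\to0$, so $U_\zeta U_{-\zeta}U_0^{-2}=e^{i\alpha\hat w/n}+o(1)$ in operator norm. Finally,
\begin{equation}
d(e^{i\alpha\hat w/n})\geq|\av{e^{i\alpha\hat w/n}}-1|\geq\alpha/2-\alpha^2\|w\|^2/2=\alpha/4 .
\end{equation}
Comparison with \eqref{eq:d-upper} shows that $\zeta^2\Delta$ is bounded below by a positive constant.
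\end{proof}

\section{Strategies with a Small Defect}

We first bound the excess from above by the RLD Fisher information of the defects.

\begin{proposition}\label{prop:upper}
Let $T\in\mathsf{gen}$. Suppose that $\varrho>0$, that $\bar\sigma=\sigma_*$, and that $\sum_{j>p}\|R_j\|_\varrho^2\leq\mu n/8$. Then
\begin{equation}
H(T)\leq\frac Cn+\frac{2r}{n^2}\sum_{j\leq p}\|R_j\|^2_\varrho .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:linear}, $\Tr[R_j\hat x]=0$ for all $x\in\cT_{\mathbb C}$. Let $M=-i\Pi_\cV-2i\Pi_0=-iI-\Omega\Pi_\cU$, and define
\begin{equation}
\Xi_k=\frac1n\Big(\hat g_k\varrho+\sum_jR_jM_{jk}\Big).
\end{equation}
These operators are Hermitian, and $\Tr[\hat\ell_l\Xi_k]=\Tr[\ell_lg_k\sigma_*]=a_{kl}$. The $R_j$ are orthogonal to the $\hat g_k\varrho$. With $G=\Gram_\varrho(R)$, we therefore have $\Gram_\varrho(\Xi)=Z/n+M^\dag GM/n^2$. Moreover,
\begin{equation}
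M^\dag GM\leq2\Pi_\cV G\Pi_\cV+8\Pi_0G\Pi_0\leq2\Tr[\Pi_\cV G]\,I+\mu n\Pi_0 .
\end{equation}
By (R2), the real symmetric matrix $V/n+2n^{-2}\Tr[\Pi_\cV G]\,I$ dominates $\Gram_\varrho(\Xi)$. Its trace is the claimed bound.
\end{proof}

For independent probes, $\varrho=\sigma_*^{\otimes n}$, each site contributes a term $\Lambda_j$ to $R_j$. We cancel these terms by letting the input fluctuate in the direction $\Lambda_j$. A fluctuation of variance $b$ that is fixed in advance costs $1/b+nb$, which is of order $\sqrt n$ at best. This is the familiar trade-off for squeezed probes, which also underlie the strategy of \cite{ZJ21}. When $Y_j\neq0$, the fluctuation can instead be an average of weak measurements of other uses. An average over $t$ uses then costs only $1/t$ per site.

\begin{proposition}\label{prop:achieve}
The following bounds hold.
\begin{enumerate}
\item[(i)] $\varepsilon_n^{\mathsf{par}}=O(\sqrt n)$.
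\item[(ii)] If $\Lambda_v=0$ for all $v\in\cV$, then $\varepsilon_n^{\mathsf{par}}=O(1)$. If also $\cV=\mathbb R^r$, then $\varepsilon_n^{\mathsf{par}}=0$ for all $n$.
\item[(iii)] If every $v\in\cV$ with $Y_v=0$ has $\Lambda_v=0$, then $\varepsilon_n^{\mathsf{seq}}=O(\log n)$ and $\varepsilon_n^{\mathsf{sup}}=O(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} For (i) and (ii), put $q=0$. For (iii), choose the basis of $\cV$ so that $Y_1,\dots,Y_q$ are linearly independent and $Y_{q+1}=\dots=Y_p=0$. Since $I\notin\cT$, there are traceless Hermitian operators $\Theta_1,\dots,\Theta_q$ on $\cK$ such that $A_{jk}=\Tr[Y_j\Theta_k]$ equals $\delta_{jk}$ for $j,k\leq q$. For $j\leq r$, let
\begin{equation}
\Lambda'_j=\Lambda_j-\sum_{k\leq q}A_{jk}\Lambda_k .
\end{equation}
In (ii) and (iii) we have $\Lambda_j'=0$ for all $j\leq p$.

Fix a small $\beta>0$, let $\chi(x)=\beta\sin(x/\beta)$, and define, for $x\in\mathbb R^q$ and $x'\in\mathbb R^r$,
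\begin{equation}
\sigma(x,x')=\sigma_*-\sum_{k\leq q}\chi(x_k)\Lambda_k-\sum_{j\leq r}\chi(x'_j)\Lambda'_j .
\end{equation}
Fixing preimages of the $\Lambda_k$ and $\Lambda'_j$ under $[\,\cdot\,]$, we get $\sigma(x,x')=[\rho(x,x')]$, where $\rho(x,x')$ has unit trace and lies within $O(\beta)$ of $\rho_*$.

Let $u_{t,k}$, for $t\leq n$ and $k\leq q$, be standard Gaussian variables. Let $x'_j$ be centered Gaussian variables of variance $b_j$, with $b_j=0$ exactly when $\Lambda'_j=0$. All of these are independent. Let $\gamma(u)=\sqrt2e^{-u^2/2}$ and $f(u)=2u\gamma(u)$. Both functions are bounded, and for a standard Gaussian $u$,
\begin{equation}\label{eq:stein}
\E\gamma(u)=1,\qquad\E f(u)=0,\qquad\E[f(u)\Phi(u)]=\E[\gamma(u)\Phi'(u)].
\end{equation}
The last identity is integration by parts, and it holds for smooth $\Phi$ with bounded derivative.

Choose sets of sites $J_t$ with $t\notin J_t$, let $n_t=\max\{1,|J_t|\}$, and define
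\begin{equation}
x_t=\frac1{\beta n_t}\sum_{s\in J_t}u_s,\qquad K_t=\beta\sum_{k\leq q}f(u_{t,k})\,\Gamma^{-1/2}\Theta_k\Gamma^{-1/2}.
\end{equation}
The strategy is
\begin{equation}\label{eq:T}
T=\E\bigotimes_{t=1}^n\big(\rho(x_t,x')\otimes I+K_t\big).
\end{equation}
The random variables serve only to specify $T$. The final measurement acts on $T^{1/2}\Gamma^{\otimes n}T^{1/2}$, so the feedback is carried out coherently. The corresponding state is $\varrho=\E\tau$, where
\begin{equation}
\tau=\bigotimes_t\tau_t,\qquad\tau_t=\sigma(x_t,x')+\beta\sum_{k\leq q}f(u_{t,k})\Theta_k .
\end{equation}
Take $\beta$ small enough, independently of $n$, that $\tau_t\geq\sigma_*/2$, $2\rho(x,x')-\rho_*\geq0$, and $\rho_*\otimes I+2K_t\geq0$ always hold. Then $T\geq0$ and $\varrho>0$. Since $\chi$ and $f$ are odd, every one-site marginal equals $\sigma_*$.

\emph{Causal structure.} If $q=0$, then $T\in\mathsf{par}$.

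If $J_t=\{s:s<t\}$, then $T\in\mathsf{seq}$. Indeed, averaging over $u_n$ removes $K_n$, and tracing out $S_n$ then leaves \eqref{eq:T} with $n-1$ factors.

If $J_t=\{s:s\neq t\}$, then $T\in\mathsf{sup}$. To see this, write each factor in \eqref{eq:T} as the mean of $\rho_*\otimes I+2K_t$ and $(2\rho(x_t,x')-\rho_*)\otimes I$. Then $T$ is the uniform average, over subsets $J$ of the sites, of
\begin{equation}
T_J=\E\Big[\bigotimes_{t\in J}(\rho_*\otimes I+2K_t)\otimes\bigotimes_{t\notin J}\big((2\rho(x_t,x')-\rho_*)\otimes I\big)\Big].
\end{equation}
Order the uses so that $J$ comes first. Each site outside $J$ carries the identity on $B_t$ and a state on $S_t$, so these sites can be removed one at a time as in the definition of $\mathsf{seq}$. What remains is $\bigotimes_{t\in J}(\rho_*\otimes I)$, because the $K_t$ are independent with mean zero. Thus $T_J$ is sequential in this order.

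\emph{The defect.} Write $\{O\}_t$ for $\tau$ with its $t$th factor replaced by $O$, and $\{O,O'\}_{s,t}$ when two factors are replaced. Let $\partial_k$ and $\partial'_j$ denote derivatives in $x_k$ and $x'_j$. We start from $R_j=\E\sum_t\{\cL_j(\tau_t)\}_t$.

The factors of $\tau$ other than $\tau_s$ depend on $u_s$ only through the $x_t$. So \eqref{eq:stein} gives
\begin{equation}
\E\{\beta f(u_{s,k})\cL_j(\Theta_k)\}_s=\E\sum_{t:\,s\in J_t}\frac1{n_t}\{\gamma(u_{s,k})\cL_j(\Theta_k),\ \partial_k\sigma(x_t,x')\}_{s,t}.
\end{equation}
Since $\Tr\cL_j(\Theta_k)=A_{jk}$, we can write $\gamma(u_{s,k})\cL_j(\Theta_k)=A_{jk}\gamma(u_{s,k})\tau_s+\xi_{s,jk}$, with $\xi_{s,jk}$ traceless and uniformly bounded. Integration by parts in $x'_j$ gives $\E\sum_t\{\partial'_j\sigma(x_t,x')\}_t=\E[x'_j\tau]/b_j$. If $b_j=0$, the left side is zero and we omit every term containing $1/b_j$. Combining these identities, we obtain $R_j=\E\widetilde R_j$, where
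\begin{align}
\widetilde R_j&=-\frac{x'_j}{b_j}\tau+\sum_t\{e_{j,t}\}_t+\sum_t\sum_{s\in J_t}\sum_{k\leq q}\frac1{n_t}\{\xi_{s,jk},\ \partial_k\sigma(x_t,x')\}_{s,t},\label{eq:Rtilde}\\
e_{j,t}&=\cL_j(\sigma(x_t,x'))+\sum_{k\leq q}A_{jk}\bar\gamma_{t,k}\,\partial_k\sigma(x_t,x')+\partial'_j\sigma(x_t,x'),
\end{align}
and $\bar\gamma_{t,k}=n_t^{-1}\sum_{s\in J_t}\gamma(u_{s,k})$.

The operator $e_{j,t}$ is traceless. It is a Lipschitz function of $(x_t,x',\bar\gamma_t)$, since $\bar\gamma_t$ is bounded. At $x_t=0$, $x'=0$, and $\bar\gamma_{t,k}=1$, it equals $\Lambda_j-\sum_kA_{jk}\Lambda_k-\Lambda'_j=0$. Therefore $\E\|e_{j,t}\|^2=O(\sum_lb_l+q/n_t)$.

All replaced factors in \eqref{eq:Rtilde} are traceless. Terms with different sets of replaced sites are hence orthogonal for $(\cdot,\cdot)_\tau$, and each set occurs in a bounded number of terms. Joint convexity and $\tau_t\geq\sigma_*/2$ now give
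\begin{equation}\label{eq:Rbound}
\|R_j\|_\varrho^2\leq\E\|\widetilde R_j\|_\tau^2\leq\frac1{b_j}+O\Big(n\sum_lb_l+q\sum_t\frac1{n_t}\Big).
\end{equation}

\emph{Choice of variances.} Whenever $\Lambda'_j\neq0$, take $b_j=n^{-1/2}$ if $j\leq p$, and $b_j=16r/(\mu n)$ if $j>p$. In each construction, $\sum_{j>p}\|R_j\|^2_\varrho\leq\mu n/16+O(\sqrt n)$, so Proposition~\ref{prop:upper} applies for large $n$. For $j\leq p$, the bound \eqref{eq:Rbound} is $O(\sqrt n)$ in (i) and $O(1)$ in (ii). If $p=r$ in (ii), all defects vanish for every $n$. In (iii) the bound is $O(1+\sum_t1/n_t)$. This is $O(\log n)$ for $J_t=\{s:s<t\}$ and $O(1)$ for $J_t=\{s:s\neq t\}$.
\end{proof}

\section{Second-order Quantum Cram\'er--Rao Bound}

The converse bounds and the constructions match, which gives our main result.

\begin{theorem}\label{thm:main}
Consider a finite-dimensional channel family with linearly independent derivatives and finite RLD Fisher information. Suppose that it is regular for the weight $W$. Then $C\geq1/\widehat I_F$, and exactly one of the following cases holds.
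\begin{enumerate}
\item[(A)] $\Lambda_v=0$ for all $v\in\cV$. Then $\varepsilon_n^{\mathsf X}=O(1)$ for all four classes. If $\cV=\mathbb R^r$, then $\varepsilon_n^{\mathsf X}=0$ for all $n$.
\item[(B)] $\Lambda_v\neq0$ for some $v\in\cV$, and every such $v$ has $Y_v\neq0$. Then
\begin{equation}
\varepsilon_n^{\mathsf{par}}=\Theta(\sqrt n),\qquad\varepsilon_n^{\mathsf{seq}}=\Theta(\log n),\qquad\varepsilon_n^{\mathsf{gen}}\leq\varepsilon_n^{\mathsf{sup}}=O(1).
\end{equation}
\item[(C)] Some $v\in\cV$ has $\Lambda_v\neq0$ and $Y_v=0$. Then $\varepsilon_n^{\mathsf{par}}$ and $\varepsilon_n^{\mathsf{seq}}$ are $\Theta(\sqrt n)$. The same holds for $\mathsf{sup}$ and $\mathsf{gen}$ if some such $v$ has $\cL_v(\Lambda_v)\notin\cM$, which is automatic when $\dim\cV=1$.
\end{enumerate}
In particular, there is $c>0$ such that, for all large $n$, every sequential strategy with a locally unbiased estimator obeys
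\begin{equation}\label{eq:main}
\Tr[W\Cov]\geq\frac Cn+
\begin{cases}
c\,n^{-2}\log n&\text{in case (B)},\\
c\,n^{-3/2}&\text{in case (C)}.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:first} gives $C\geq1/\widehat I_F$ and $\varepsilon_n^{\mathsf X}\geq0$. The upper bounds are those of Proposition~\ref{prop:achieve}. The lower bounds follow from Proposition~\ref{prop:excess} together with Propositions~\ref{prop:chain} and~\ref{prop:sqrt}, with the normalized $v$ as the first basis vector. If $\dim\cV=1$, then (R3) applied to $\nu=\Lambda_v$ gives $\cL_v(\Lambda_v)\notin\cM$. Finally, \eqref{eq:main} follows from $\Tr[W\Cov]\geq H(T)$.
\end{proof}

For one parameter, the cases can be identified from three numbers. Let $D=1$ and $W=1$. Then $F_n^{\mathsf X}=1/H_n^{\mathsf X}$ is the largest SLD Fisher information obtainable from $n$ uses. Write $F_1$ for its value at $n=1$, and let $F_\infty=1/C$.

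\begin{corollary}\label{cor:one}
Let $D=1$. Suppose that \eqref{eq:C} is attained and that the optimal $[\rho]$ is unique. Then the family is regular, and the deficit $nF_\infty-F_n^{\mathsf X}$ behaves as follows.
\begin{enumerate}
\item[(A)] If $F_1=F_\infty$, it vanishes for all four classes.
\item[(B)] If $F_1<F_\infty<\widehat I_F$, it is $\Theta(\sqrt n)$ for $\mathsf{par}$, $\Theta(\log n)$ for $\mathsf{seq}$, and $O(1)$ for $\mathsf{sup}$ and $\mathsf{gen}$. Hence $F_n^{\mathsf{seq}}-F_n^{\mathsf{par}}=\Theta(\sqrt n)$ and $F_n^{\mathsf{sup}}-F_n^{\mathsf{seq}}=\Theta(\log n)$.
\item[(C)] If $F_1<F_\infty=\widehat I_F$, it is $\Theta(\sqrt n)$ for all four classes.
\end{enumerate}
\end{corollary}

\begin{proof}
We drop the subscripts. Here $Q=1$, so (R2) holds, and \eqref{eq:K1} gives $g=C\ell+iY$. Let $\nu\in\cM$ be traceless with $\cL(\nu)\in\cM$, and put $\sigma=\sigma_*+\lambda\nu$ for a small $\lambda\neq0$. Since $\Im(g\sigma)\in\cM$, both $\Tr[\ell g\sigma]$ and $\Tr[Yg\sigma]$ are real. Equation \eqref{eq:K2} reads $C=C\Tr[\ell g\sigma]-i\Tr[Yg\sigma]$, so $\Tr[\ell g\sigma]=1$. Thus $(\sigma,g\sigma)$ is also optimal, and uniqueness forces $\nu=0$. This proves (R3).

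If $\Lambda=0$, then $F_1=F_\infty$ by the theorem. Conversely, if $F_1=F_\infty$, independent repetitions give $\varepsilon_n^{\mathsf{par}}=0$, so $\Lambda=0$. If $Y=0$, then \eqref{eq:K2} gives $\Tr[[\rho]\ell^2]=1/C$ for all states $\rho$, so $\widehat I_F=F_\infty$. If $Y\neq0$, then
\begin{equation}
C^2\widehat I_F\geq\Tr[\sigma_*(g-iY)^\dag(g-iY)]=C+\Tr[\sigma_*Y^2]>C.
\end{equation}
The cases therefore agree with those of the theorem. It remains to note that $nF_\infty-F_n^{\mathsf X}=(F_\infty F_n^{\mathsf X}/n)\,\varepsilon_n^{\mathsf X}$, where the prefactor tends to $F_\infty^2$.
\end{proof}

The equivalence of $Y=0$ with $F_\infty=\widehat I_F$ is an instance of Hayashi's saturation criterion \cite{H26}. Under the hypotheses of the corollary, the RLD bound is either exact for every $n$, or it overestimates the attainable Fisher information by at least a constant times $\sqrt n$.

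\section{Evaluating the Bounds for Dephasing and Depolarizing Channels}

In both examples $0<\eta<1$. We take $W=I$, since rescaling $W$ only rescales the error. We exhibit a feasible point of \eqref{eq:C} with $\rho_*=I/2$ and a real Gram matrix $Z$. We then verify its optimality by Lemma~\ref{lem:kkt}, with $V=Z$ and $Q=I$. Thus (R1) and (R2) hold, and $\cV=\mathbb R^r$.

\paragraph{Phase and dephasing.} Let a qubit channel multiply $\kb01$ by $\eta e^{-i\varphi}$ and preserve the diagonal. We estimate $(\varphi,\eta)$ at $\varphi=0$. Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli operators on $\cK=\operatorname{span}\{|00\rangle,|11\rangle\}$. Then $\Gamma=I+\eta\mathsf X$ and $\cM=\operatorname{span}\{\Gamma,\mathsf Z\}$. Take $\sigma_*=\Gamma/2$ and
\begin{equation}
g_\varphi=\frac{1-\eta^2}{\eta^2}\,\ell_\varphi=\frac{\sqrt{1-\eta^2}}\eta\,\mathsf Y,\qquad g_\eta=(1-\eta^2)\ell_\eta=\mathsf X-\eta I .
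\end{equation}
This point is feasible, with $\Lambda_\varphi=-\frac12\sqrt{1-\eta^2}\,\mathsf Z$, $\Lambda_\eta=0$, and $Z=(1-\eta^2)\operatorname{diag}(\eta^{-2},1)$. Both $g_\varphi^2$ and $g_\eta^2$ are orthogonal to $\mathsf Z$, so it is optimal. The operator $\cL_\varphi(\mathsf Z)$ is a nonzero multiple of $\mathsf X\notin\cM$. This proves (R3) and the additional condition in case (C). Since $Y_\varphi=0$, all four classes satisfy
\begin{equation}
H_n=\frac{1-\eta^4}{\eta^2\,n}+\Theta(n^{-3/2}).
\end{equation}
If only $\varphi$ is estimated, the same holds with $C=(1-\eta^2)/\eta^2$.

\paragraph{Rotation and depolarization.} Let $\mathcal N^{\bm\theta}(\rho)=\eta U\rho U^\dag+(1-\eta)\Tr[\rho]I/2$, where $U$ is the qubit rotation by the angle vector $\bm\theta\in\mathbb R^3$. We work at $\bm\theta=0$. Let $|0\rangle$ be the standard maximally entangled vector, and let $|j\rangle$ be its image under the $j$th Pauli operator on $B$. With $r_0=\frac12\sqrt{1+3\eta}$ and $r_1=\frac12\sqrt{1-\eta}$, we have $\sigma_*=\Gamma/2=\operatorname{diag}(r_0^2,r_1^2,r_1^2,r_1^2)$. Define
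\begin{equation}
\mathsf A_j=\kb0j+\kb j0,\qquad\mathsf B_j=i\kb j0-i\kb0j,\qquad\mathsf J_j=\sum_{k,l}i\epsilon_{jkl}\kb lk .
\end{equation}
The transposed Pauli operators on $S$ are $\mathsf A_j-\mathsf J_j$. So the traceless part of $\cM$ is spanned by $\nu_j=r_0\mathsf A_j-r_1\mathsf J_j$. Also $\ell_j=-\eta\mathsf B_j/(2r_0r_1)$. Take
\begin{equation}
g_j=-\frac{r_1(1+2\eta)}{\eta r_0}\,\mathsf B_j+i\Big(\frac{r_1}{r_0}\mathsf A_j+\mathsf J_j\Big)\in\cT_{\mathbb C}.
\end{equation}
Direct multiplication gives
\begin{equation}
g_j\sigma_*=-\frac{r_0r_1}\eta\,\mathsf B_j-ir_1\nu_j,\qquad Z=\frac{(1-\eta)(1+2\eta)}{2\eta^2}\,I .
\end{equation}
This point is feasible. It is optimal because $\Re g_j$ is a multiple of $\ell_j$, and $g_j^\dag g_j$ is diagonal and hence orthogonal to every $\nu_k$.

To check (R3), let $\nu=\sum_kc_k\nu_k$. Then
\begin{equation}
\langle1|\cL_3(\nu)|1\rangle=-r_1c_3,\qquad\Tr[\mathsf B_2\cL_3(\nu)]=\kappa_0c_1,\qquad\Tr[\mathsf B_1\cL_3(\nu)]=-\kappa_0c_2,
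\end{equation}
where $\kappa_0=\big(r_0^2+r_1^2+r_1^2(1+2\eta)/\eta\big)/r_0>0$. All three quantities vanish if the traceless operator $\cL_3(\nu)$ lies in $\cM$, so (R3) holds. The $\Lambda_j=-r_1\nu_j$ are nonzero and the $Y_j$ are linearly independent. We are therefore in case (B), with $C=3(1-\eta)(1+2\eta)/(2\eta^2)$.

The verification of (R3) used only $\cL_3$, so the whole argument also applies to a rotation about the third axis alone. The least variance of a locally unbiased estimator of that angle is
\begin{equation}
\frac{(1-\eta)(1+2\eta)}{2\eta^2\,n}+
\begin{cases}
\Theta(n^{-3/2})&\text{for parallel strategies},\\
\Theta(n^{-2}\log n)&\text{for sequential strategies},\\
O(n^{-2})&\text{for superpositions of causal orders}.
\end{cases}
\end{equation}
For comparison, \eqref{eq:KW} gives only $(1-\eta)(1+3\eta)/(2\eta^2(1+\eta)n)$.

\begin{remark}
Case (B) does not rely on the symmetry of this example. For $D=1$, the Cauchy--Schwarz inequality shows that the minimum in \eqref{eq:C} at fixed $\rho$ is $1/\phi(\rho)$, where $\phi(\rho)=\min_{y\in\cT}\Tr[[\rho](\ell+iy)^\dag(\ell+iy)]$. It is attained at $g=(\ell+iy)/\phi(\rho)$ for the minimizing $y$. When $\Gamma>0$, the function $\phi$ is concave in $\rho$ and upper semicontinuous in $(\Gamma,\Gamma_1,\rho)$. Where $\rho>0$, both $\phi$ and $y$ are continuous. In the example, \eqref{eq:K2} shows that the same $y$ is minimizing at every maximizer of $\phi$, so (R3) makes the maximizer unique. The optimal $\rho$ and $g$ therefore change little under small perturbations of $(\Gamma,\Gamma_1)$. The conditions (R1), (R3), $\Lambda\neq0$, and $Y\neq0$ persist, so case (B) holds on an open set of one-parameter qubit families.
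\end{remark}

\section{Summary and Conclusion}

For regular channel families with finite RLD Fisher information, we strengthened the sequential Cram\'er--Rao bound of \cite{KW} beyond its optimal leading term. Outside case (A), the next term of the optimal sequential Holevo bound has order exactly $n^{-2}\log n$ or $n^{-3/2}$, and a single-letter test decides which. In the logarithmic case, this term separates parallel strategies, sequential strategies, and superpositions of causal orders.

For two or more parameters of interest, our lower bounds apply to the error of every locally unbiased estimator, whereas our upper bounds concern the Holevo bound. We have not determined the coefficients of $\sqrt n$ and $\log n$. Families that are not regular, including those whose optimal inputs are all singular, and families with infinite RLD Fisher information are not covered by Theorem~\ref{thm:main}.

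\appendix

\section{Technical Lemma}

\begin{lemma}\label{lem:kkt}
Let $\sigma=[\rho]$ and $N_j=g_j\sigma$, with $g_j\in\cT_{\mathbb C}$, be feasible in \eqref{eq:C}. Let $Z=\Gram_\sigma(N)$, and let $V\geq Z$ be real symmetric. Then $\Tr V=C$ if and only if there is $Q=I+i\Omega\geq0$, with $\Omega$ real antisymmetric and $Q(V-Z)=0$, such that $m_j=\sum_kQ_{kj}g_k$ satisfies
\begin{enumerate}
\item[(a)] $\Re m_j$ lies in the real span of the $\ell_k$, for every $j$;
\item[(b)] $\sum_j\Tr[\nu g_j^\dag m_j]=0$ for every traceless $\nu\in\cM$.
\end{enumerate}
In that case \eqref{eq:K1} and \eqref{eq:K2} hold.
\end{lemma}

\begin{proof}
The program minimizes $\Tr V$ over a convex set of triples $(\rho,N,V)$, subject to $\Gram_{[\rho]}(N)-V\leq0$. This constraint is matrix convex, and it holds strictly for large $V$. By the Lagrange multiplier theorem for convex programs \cite[Sections 8.3--8.4]{Lue}, a feasible point is optimal if and only if it minimizes $\Tr V+\Tr[Q(\Gram_{[\rho]}(N)-V)]$ over that set, for some $Q\geq0$ with $Q(V-Z)=0$. This function is convex and differentiable and the set is relatively open, so minimality is equivalent to stationarity.

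Stationarity in $V$ says that $Q+\overline Q=2I$. Stationarity in $\rho$ is (b). An admissible variation of $N_j$ has the form $X+i\nu$, with $\nu\in\cM$ and $X$ Hermitian and orthogonal to all $\ell_k$. Since $m_j\in\cT_{\mathbb C}$, the corresponding derivative is $2\Tr[X\Re m_j]$. So stationarity in $N$ is (a).

At an optimum, $C=\Tr[QV]=\Tr[QZ]=\sum_j\Tr[\sigma g_j^\dag m_j]$. Together with (b), this gives \eqref{eq:K2}. The same sum equals $\sum_j\Tr[N_j^\dag m_j]$. Since $\Im N_j\in\cM$ is orthogonal to $m_j$, its real part is $\sum_j\Tr[\Re N_j\Re m_j]=\sum_{j,k}S_{jk}a_{jk}$. This gives \eqref{eq:K1}.
\end{proof}

\end{document}
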